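# The Price of Causality for Server Assignment in Symmetric Queueing Systems with Random Connectivities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ parallel queues with i.i.d. Bernoulli arrivals that are matched to $K$ identical servers over random links in each time slot. For i.i.d. Bernoulli links, Maximum Weighted Matching (MWM) is known to minimize average delay among causal policies. We determine how much can be gained by a clairvoyant policy, which knows all future arrivals and connectivities. For every $N$, $K$, link probability and load $\rho<1$, the delay of MWM is within a factor $O(1+\ln\min\{N,1/(1-\rho)\})$ of the clairvoyant optimum. This factor is tight for every $N$ and $\rho$, already with one server and a suitable link probability. In those systems, knowing only the future arrivals, or only the future connectivities, gains at most a constant factor over MWM. Finally, if the links are i.i.d. over time but only permutation invariant across queues, the worst-case factor lies between $\Omega(\sqrt N)$ and $O(\sqrt N\log N)$.

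## I. Introduction

A wireless scheduler must commit its resources before it knows which users will have traffic and which channels will be usable later. Optimality theorems are therefore usually stated within the class of causal policies. Forecasts allow a scheduler to leave this class, which raises the question of how much delay is due to causality alone.

We study this question for the multi-queue, multi-server system of Halabian, Lambadaris, Viniotis and Lung [1]. The best causal policy for that system is known, and it serves as many packets as possible in each slot. However, it cannot know which queue will later be the only one within reach of a server. Near capacity it must keep packets in all queues to avoid idling, whereas a clairvoyant policy can keep them only where they will be needed.

### A. Related Work and Our Contributions

In [2], serving the longest connected queue was shown to be delay-optimal for a symmetric single-server system. The result was extended to a bank of servers in [3]. In [1], MWM was proved delay-optimal for individually connected servers, and also for permutation invariant connectivities. All three results compare causal policies. For one server, delay bounds were given in [4] and large-system limits in [5].

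The closest work on future information is that of Spencer, Sudan and Xu [6]. They study a single queue that may divert jobs at a limited rate, a model motivated by the partial resource pooling of [7]. Its optimal causal queue length grows like $\ln(1/(1-\rho))$, while its clairvoyant queue length stays bounded. Xu [8] proved that a logarithmic lookahead window is necessary for this gain. Lookahead in a loss network is studied in [9]. The predictive scheduling of [10] may serve packets before they arrive, which is not allowed here.

A logarithmic gain from foresight has thus been seen before, in a one-dimensional problem. We know of no earlier result that bounds the gain uniformly over the systems of [1], or even over those of [2].

Our contributions are as follows. Let $\Lambda=1+\ln\min\{N,1/(1-\rho)\}$.

First, with i.i.d. links, no policy improves on the average delay of MWM by more than a factor $O(\Lambda)$, for any choice of parameters (Theorem 1). Second, for every $N$ and $\rho$ there is a single-server system in which a factor $\Omega(\Lambda)$ is gained, and this requires foresight of both input processes (Theorem 2). Third, for the permutation invariant extension of [1], with slots still independent, the worst-case factor is $N^{1/2+o(1)}$ (Theorem 3).

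Several tools come from earlier work. Our treatment of unused service follows the drift method of [11], and two-sided exponential potentials are familiar from balanced allocations [12]. Lemma 5 adapts the idling argument of [8]. Our clairvoyant policy uses the Lipschitz minorant of a random walk, an object studied for Lévy processes in [13].

Section II describes the model and Section III collects steady-state properties of MWM. Section IV presents the results, and Section V concludes. The longer proofs are in the appendices.

## II. Model Description

There are $N$ queues, initially empty, and $K$ servers. The $N\times K$ zero-one matrix $\mathbf C(t)$ records the links available in slot $t$. In each slot a policy selects a matching of $\mathbf C(t)$, and every matched non-empty queue loses one packet. Then $A_n(t)$ packets join queue $n$. We write $X_n(t)$ for its length at the end of the slot, and $Q(t)=\sum_nX_n(t)$.

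The $A_n(t)$ are i.i.d. Bernoulli with parameter $\lambda\in(0,1)$, and we put $\sigma^2=\lambda(1-\lambda)$. The matrices $\mathbf C(t)$ are i.i.d. over time and independent of the arrivals.

**Definition 1.** The links are *permutation invariant* if the law of $\mathbf C(t)$ is unchanged by permuting its rows. They are *i.i.d.* if its entries are i.i.d. Bernoulli with parameter $p\in(0,1]$.

We always assume permutation invariance. Let $r_t(S)$ be the largest number of queues of a set $S$ that can be matched in slot $t$, and let $f(j)=E\,r_t(S)$ for $|S|=j$. The load and the spare capacity are
$$\rho=N\lambda/f(N)<1,\qquad \delta=f(N)-N\lambda .$$

### A. Server Assignment Policies

A *clairvoyant* policy may use the whole of both input sequences and independent randomization. A *causal* policy uses only the inputs observed so far. The occupancy of a policy $\pi$ is
$$L(\pi)=\limsup_{T\to\infty}\frac1T\sum_{t\le T}E\,Q(t).$$
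Its average delay is $L(\pi)/(N\lambda)$ by Little's law, so ratios of occupancies are ratios of delays. We write $L^*$ for the infimum of $L(\pi)$ over clairvoyant policies.

**Definition 2.** A policy is *$w$-limited* if, for one of the two input processes, its decision in every slot $t$ does not use that process beyond slot $t+w$. It may know the other process completely.

Causal policies are $0$-limited. If $L(\pi)<\infty$, then $EQ(t)=o(t)$, because $Q$ changes by at most $N$ per slot. Such a policy therefore serves $N\lambda$ packets per slot on average.

Throughout, $x\lesssim y$ means that $x\le cy$ for an absolute constant $c$.

## III. The MWM Policy in Steady State

The matchable sets of queues form a matroid with rank function $r=r_t$. Hence $f$ is concave, and the increments $\mu_j=f(j)-f(j-1)\in[0,1]$ are non-increasing.

Scan all queues, including empty ones, from longest to shortest, breaking ties by index. Select a queue whenever the selected set remains matchable. By the greedy theorem [14], this maximizes the total length of the matched queues, so it implements MWM. We denote its occupancy by $L$. For i.i.d. links, $L$ is the minimum over causal policies [1, Theorem 2].

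Let $\mathbf X$ be the current state and $D_n$ the indicator that queue $n$ is selected. Define
$$S_k=\{n:X_n\ge k\},\qquad Y_k=|S_k|\qquad(k\ge0).$$
Exactly $r(S_k)$ queues of $S_k$ are selected, and the $j$th queue of the scan is selected with probability $\mu_j$.

Let $\mathbf X'=(\mathbf X-\mathbf D)^+$ be the intermediate state and $Q'$ its total. Let $R=\sum_nD_n$ be the size of a maximum matching, $U$ the number of selected empty queues, and $A$ the total number of arrivals in a slot.

The function $g(j)=f(j)-\lambda j$ is concave, so $g(j)\ge j\delta/N$. The expected one-slot change, or *drift*, of $\sum_nX_n^2$ is
$$-2\sum_{k\ge1}g(Y_k)+N\lambda+(1-2\lambda)f(Y_1)\le-2\delta Q/N+2N .$$
Thus the chain is positive recurrent, and $L=EQ<\infty$ in steady state.

We use two standard facts about the steady state. An integrable one-slot increment has mean zero. Also, if a non-negative function has drift at most $h_2-h_1$ with $h_1,h_2\ge0$, then $Eh_1\le Eh_2$ [15, Theorem 14.3.7].

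The increment of $Q$ gives $Ef(Y_1)=N\lambda$ and $EU=\delta$. The increment of $\sum_nX_n^2$ then gives $\sum_{k\ge1}Eg(Y_k)=N\sigma^2$, so
$$L\le N^2\sigma^2/\delta. \tag{1}$$
Squaring the relation $Q'(t)-U(t)=Q'(t-1)+A(t-1)-R(t)$ gives
$$2\delta\,EQ'=V+2E[UQ']-EU^2,\qquad L=EQ'+N\lambda, \tag{2}$$
where $V=E(A-R)^2\ge N\sigma^2$.

## IV. The Price of Causality

### A. Outline of the Proof

Lemma 1 gives three lower bounds on $L^*$. Lemma 2 shows that $L\lesssim\Lambda(N+L^*)$, which suffices when $L^*$ is at least of order $N$. Lemma 3 covers systems in which a small fraction of the queues can keep the servers busy. With the matching estimates of Lemma 4, these yield Theorem 1. Lemmas 5 and 6 analyze the example behind Theorem 2.

### B. Bounds on the Two Occupancies

Put $\gamma=\max_jg(j)$ and $\ell=N\sigma^2/\gamma$.

**Lemma 1.** *For permutation invariant links:*

*(a) $L^*\ge N\lambda/f(1)\ge N\lambda$.*

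*(b) $L^*\ge V/(2\delta)-\min\{N,K\}/2$.*

*(c) If $\ell\ge8$, then $L^*\ge N\ell/100$.*

The three bounds reflect waiting for a link, fluctuations of the total load, and imbalance between queues. They are proved in Appendix I.

**Lemma 2.** *For permutation invariant links, $L\lesssim\Lambda(N+L^*)$.*

The proof is in Appendix II. The next lemma, proved in Appendix III, avoids the term $N$.

**Lemma 3.** *Let $\beta\in(0,1/4]$ and $W,\eta>0$. Put $b=1-e^{-\beta}$ and $\tilde\lambda=\lambda e^\beta$. Suppose that a non-decreasing function $F:\{0,\dots,N\}\to[0,W]$ satisfies the following conditions.*

*(H1) $Ee^{-\beta r(S)}\le e^{-bF(|S|)}$ for every set $S$.*

*(H2) $F(y)\ge W(1-e^{-\beta y})$ and $F(N)-F(y)\le2W(1-y/N)e^{-\beta y}$ for every $y$.*

*(H3) $\beta W\le1/4$, $\ \beta N\ge10^5$ and $F(N)-N\tilde\lambda\ge\eta$.*

*Then*
$$L\le\begin{cases}(2/\beta)\ln(128W/\eta)&\text{if }N\tilde\lambda>W/2048,\\ 16N\tilde\lambda/(\beta W)&\text{otherwise.}\end{cases}$$

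### C. A Logarithmic Guarantee for MWM

**Lemma 4.** *Suppose that the links are i.i.d., and put $J_0=K+1/p$.*

*(a) $f(1)\le2K/J_0$ and $K(1-e^{-y/J_0})\le f(y)\le K$.*

*(b) If $N\ge2$, then $f(N)-f(y)\le2K(1-y/N)e^{-y/(3J_0)}$.*

*(c) Condition (H1) holds with $F=f$ for every $\beta>0$.*

The proof is also in Appendix III.

**Theorem 1.** *For i.i.d. links and all $N,K,p,\lambda$ with $\rho<1$, we have $L\lesssim\Lambda L^*$.*

*Proof.* Let $J=\max\{J_0,K/\delta\}$ and $N_0=4\cdot10^5$.

*Case 1: $N\le N_0J_0$.* Lemma 4(a) gives $f(N)\gtrsim KN/J_0\gtrsim Nf(1)$. Hence $L^*\gtrsim\rho N$ by Lemma 1(a). If $\rho\ge1/2$, apply Lemma 2. Otherwise (1) gives $L\le2\rho N$.

In the remaining cases $N>N_0J_0$, so $f(N)\ge3K/4$ and $\lambda\le1/2$. We note that
$$N\lambda\ge K/4096\quad\Longrightarrow\quad L^*\gtrsim J. \tag{3}$$
Indeed, Lemmas 1(a) and 4(a) give $L^*\gtrsim J_0\ge K$, and Lemma 1(b) gives $L^*+K/2\ge N\sigma^2/(2\delta)\gtrsim K/\delta$.

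*Case 2: $N<N_0J$.* Here $K/\delta>J_0\ge2$, so $N\lambda\ge K/4$. By (3), $L^*\gtrsim N$, and Lemma 2 applies.

*Case 3: $N\ge N_0J$.* Apply Lemma 3 with $F=f$, $W=K$, $\beta=1/(4J)$ and $\eta=\delta/2$. Lemma 4 gives (H1) and (H2). Condition (H3) holds because $N(\tilde\lambda-\lambda)\le2\beta K\le\delta/2$.

If $N\tilde\lambda>K/2048$, then $L\le8J\ln(256K/\delta)$. Since $K/\delta\le\min\{N,2/(1-\rho)\}$, the result follows from (3).

Otherwise $\delta\ge K/4$, so $J\le2J_0$. Then $L\lesssim J_0N\lambda/K\lesssim N\lambda/f(1)\le L^*$. ∎

### D. Tightness of the Guarantee

Given $N$ and $\rho$, consider the system with i.i.d. links defined by
$$\varepsilon=1-\rho,\quad M=\min\{N,\varepsilon^{-1/3}\},\quad d=M\varepsilon,\quad K=1,\quad p=d/N, \tag{4}$$
with $\lambda=\rho f(N)/N$. Most usable slots connect the server to a single queue and leave no choice. A small fraction connect it to two queues, and nearly all of these must also be used.

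The next two lemmas hold when $M$ exceeds an absolute constant $M_0$. They are proved in Appendix IV.

**Lemma 5.** *Let $w=\lceil\ln M/(1000pd^2)\rceil$. In system (4), every $w$-limited policy has $L(\pi)\ge N\ln M/(4000d)$.*

**Lemma 6.** *In system (4), $L^*\lesssim N/d$.*

**Theorem 2.** *For every $N\ge1$ and $\rho\in(0,1)$, there is a single-server system with i.i.d. links and load $\rho$ in which every $0$-limited policy satisfies $L(\pi)\gtrsim\Lambda L^*$. Consequently,*
$$\sup_{K,p}\ \frac{L}{L^*}=\Theta\Big(1+\ln\min\Big\{N,\frac1{1-\rho}\Big\}\Big),$$
*where the supremum is over systems with $N$ queues, i.i.d. links and load $\rho$.*

*Proof.* We have $\Lambda\le1+3\ln M$. If $M\le M_0$, any system will do, since $L(\pi)\ge L^*$. Otherwise use Lemmas 5 and 6. The matching upper bound is Theorem 1. ∎

By Theorem 1, a policy that foresees only one of the two processes gains at most a constant factor over MWM in these systems.

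### E. Extension to Permutation Invariant Links

Dependence between the links of a slot makes foresight far more valuable.

**Theorem 3.** *For permutation invariant links and all $N,K,\lambda$ with $\rho<1$,*
$$L\lesssim\sqrt N\,(1+\ln N)\,L^*.$$
*Conversely, for every sufficiently large $N$ there is a single-server system with permutation invariant links in which $L^*\lesssim\sqrt N$, while every causal policy has $L(\pi)\ge N/2$.*

The proof is in Appendix V. The example also shows that the term $N$ in Lemma 2 cannot be removed.

## V. Conclusions

We measured how far the delay optimality of MWM can be improved by dropping causality. With i.i.d. links, the largest possible gain is of order $1+\ln\min\{N,1/(1-\rho)\}$. With permutation invariant links it is polynomial in $N$, with exponent $1/2$. In the latter case our bounds differ by a factor $\log N$, and we have not closed this gap. We have not optimized constants or treated service failures.

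## Appendix I: Proof of Lemma 1

(a) A packet stays at least until its queue has a link. Hence $EX_n(t)\ge\lambda\sum_{i<t}(1-f(1))^i$, which tends to $\lambda/f(1)$.

(b) Under any policy, $Q'(t)$ dominates the single queue $Q_0(t)=(Q_0(t-1)+A(t-1)-R(t))^+$. The computation behind (2) applies to $Q_0$. Its unused service $U_0$ satisfies $U_0Q_0=0$, $EU_0=\delta$ and $U_0\le\min\{N,K\}$. Thus $2\delta EQ_0\ge V-\delta\min\{N,K\}$ in steady state.

(c) Let $Z$ be a sum of independent centered variables bounded in absolute value by $B$, and let $\nu=\operatorname{Var}Z$. Then $EZ^4\le3\nu^2+B^2\nu$, and Hölder's inequality gives
$$EZ^+=\tfrac12E|Z|\ge\frac{\nu}{2\sqrt{3\nu+B^2}}. \tag{5}$$

Take a window of $T=\lceil\ell^2/(64\sigma^2)\rceil$ slots ending at $t$, and put $\nu=T\sigma^2\ge1$. Let $S$ be the set of queues that receive more than $T\lambda$ packets in the window. Any policy serves at most $\sum_\tau r_\tau(S)$ of these packets, and $S$ is independent of the links. By (5),
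$$EQ(t)\ge\frac{N\sqrt\nu}4-T\,Eg(|S|)\ge N\Big(\frac{\sqrt\nu}4-\frac\nu\ell\Big)\ge N\Big(\frac\ell{64}-\frac1{4\ell}\Big)\ge\frac{N\ell}{100}.\qquad∎$$

## Appendix II: Proof of Lemma 2

By Lemma 1,
$$N\ell+V/\delta\lesssim N+L^*. \tag{6}$$
If $\rho\le1/2$, then (1) gives $L\le N$. If $\gamma\le2\delta$, it gives $L\le2N\ell$. So assume that $\rho>1/2$ and $\gamma>2\delta$.

Put $\bar\mu=f(N)/N$. Since $\lambda\le\bar\mu\le2\lambda$, we have $\min\{\bar\mu,1-\bar\mu\}\le4\sigma^2$. The concave function $G(j)=f(j)-j\bar\mu$ vanishes at $0$ and $N$, and its maximum is at least $\gamma-\delta\ge\gamma/2$. Hence
$$G(j)\ge\frac{\gamma}{2N}\min\{j,N-j\}.$$

We use the potential
$$\Phi(\mathbf x)=\sum_{m,n}e^{\theta(x_m-x_n)}=\sum_{m,n}\cosh\theta(x_m-x_n)\ge N^2,\qquad\theta=\frac1{112\max\{1,\ell\}}.$$
Condition on $\mathbf X$, number the queues in scanning order, and write $\Phi=\Phi(\mathbf X)$.

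**Step 1: Service.** Let $(a_n)$ and $(b_n)$ be the probability vectors proportional to $e^{\theta X_n}$ and $e^{-\theta X_n}$. By Chebyshev's sum inequality, both $\sum_na_n\mu_n-\bar\mu$ and $\bar\mu-\sum_nb_n\mu_n$ are non-negative. Let $\kappa$ be their sum.

We have $P(D_m\ne D_n)\le\min\{\mu_m+\mu_n,\,2-\mu_m-\mu_n\}$. Therefore
$$\sum_{m,n}a_mb_nP(D_m\ne D_n)\le2\min\{\bar\mu,1-\bar\mu\}+\kappa\le8\sigma^2+\kappa .$$
For $\xi\in\{-1,0,1\}$ we have $e^{-\theta\xi}=1-\xi\sinh\theta+|\xi|(\cosh\theta-1)$. Taking $\xi=D_m-D_n$ gives
$$\frac{E\Phi(\mathbf X-\mathbf D)}{\Phi}\le1-(1-e^{-\theta})\kappa+8\sigma^2(\cosh\theta-1)\le1-\frac{\theta\kappa}2+8\sigma^2\theta^2 .$$

The sequence $c_n=a_n-b_n$ is non-increasing and sums to zero. Summation by parts gives
$$\kappa=\sum_{j<N}(c_j-c_{j+1})G(j)\ge\frac\gamma{2N}\sum_n|c_n-c_{\lceil N/2\rceil}|\ge\frac\gamma{2N}\sum_nc_n^+ .$$
Moreover,
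$$\sum_nc_n^+=1-\sum_n\min\{a_n,b_n\}\ge1-\sum_n\sqrt{a_nb_n}=1-\frac N{\sqrt\Phi}.$$
Since $\Phi-N\sqrt\Phi\ge(\Phi-N^2)/2$ and $\gamma/N=\sigma^2/\ell$, we obtain
$$E\Phi(\mathbf X-\mathbf D)\le(1+8\sigma^2\theta^2)\Phi-\frac{\theta\sigma^2}{8\ell}(\Phi-N^2).$$

**Step 2: Unused service.** Passing from $\mathbf X-\mathbf D$ to $\mathbf X'$ raises $U$ coordinates from $-1$ to $0$. We have $\cosh\theta(x+1)-\cosh\theta x\ge\theta\sinh\theta x$, and the raised coordinates have $\sinh\theta X'_m=0$. So the potential falls by at least
$$2U\theta\sum_m\sinh\theta X'_m\ge2\theta NU\sinh(\theta Q'/N).$$

**Step 3: Arrivals.** For $m\ne n$, we have $Ee^{\theta(A_m-A_n)}=1+2\sigma^2(\cosh\theta-1)\le1+2\sigma^2\theta^2$.

Combining the three steps, the drift of $\Phi$ is at most
$$14\sigma^2\theta^2\Phi-\frac{\theta\sigma^2}{8\ell}(\Phi-N^2)-2\theta N\,E[U\sinh(\theta Q'/N)\mid\mathbf X].$$
By the choice of $\theta$, the first two terms total at most $14\sigma^2\theta^2N^2$. Hence, in steady state,
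$$E[U\sinh(\theta Q'/N)]\le7\theta N\sigma^2 .$$

Let $z=N\sigma^2/\delta$. Apply Jensen's inequality under the probability measure with density $U/\delta$, and use $\sinh^{-1}y\le\ln(1+2y)$:
$$\frac{E[UQ']}\delta\le\frac N\theta\ln(1+14\theta z).$$
The logarithm is at most $\ln(1+z)\le\ln(1/(1-\rho))$. It is also at most $\ln N+14\theta z/N$. Therefore
$$E[UQ']/\delta\le112\Lambda N\max\{1,\ell\}+14V/\delta .$$
The lemma now follows from (2) and (6). ∎

## Appendix III: Proofs of Lemmas 3 and 4

### A. Proof of Lemma 3

Let $a=128$, and let $Z_k=\sum_n(X_n-k+1)^+$ be the number of packets at height at least $k$. Define
$$\Psi=\sum_{k\ge1}a^k(e^{\beta Z_k}-1),\qquad\omega_k=a^ke^{\beta Z_k}.$$
Note that $Z_1=Q$ and $\omega_{k+1}=ae^{-\beta Y_k}\omega_k$.

Service lowers $Z_k$ by $r(S_k)$. Arrivals raise it by at most $\sum_{n\in S_{k-1}}A_n$, which is independent of $r(S_k)$ given $\mathbf X$. By (H1) and the identity $\lambda(e^\beta-1)=b\tilde\lambda$, the drift of $\Psi$ is at most
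$$\sum_{k\ge1}\omega_k\big(e^{b(\tilde\lambda Y_{k-1}-F(Y_k))}-1\big).$$
This sum is finite because (H1) forces $F(0)=0$.

Put $u(y)=F(N)-F(y)$ and $v(y)=F(N)-\tilde\lambda y$, both in $[0,W]$. Then $\tilde\lambda Y_{k-1}-F(Y_k)=u(Y_k)-v(Y_{k-1})$. For $x,y\in[0,1/4]$ we have $e^{x-y}-1\le2x-y/2$.

Let $s\ge0$ be the first index with $\tilde\lambda Y_s\le W/(16a)$. Using one form of the exponent for $k\le s$ and the other for $k>s$, we bound the drift by $b(\Sigma_1+\Sigma_2)$, where
$$\Sigma_1=\sum_{k=1}^s\omega_k\Big(2u(Y_k)-\frac{v(Y_{k-1})}2\Big),\qquad\Sigma_2=\sum_{k>s}\omega_k\Big(2\tilde\lambda Y_{k-1}-\frac{F(Y_k)}2\Big).$$

**The levels above $s$.** By (H3), $\tilde\lambda\le W/N\le\beta W/(16a)$. So for $k>s$,
$$\tilde\lambda Y_k\le\frac W{16a}\min\{1,\beta Y_k\}\le\frac{F(Y_k)}{8a},$$
and hence $2\omega_{k+1}\tilde\lambda Y_k\le\omega_kF(Y_k)/4$. Also, by (H2),
$$\sum_{k>s}\omega_kF(Y_k)\ge Wa^{s+1}\sum_{k>s}\big(e^{\beta Z_k}-e^{\beta Z_{k+1}}\big)=W(\omega_{s+1}-a^{s+1}).$$
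It follows that
$$\Sigma_2\le2\omega_{s+1}\tilde\lambda Y_s-\frac W4(\omega_{s+1}-a^{s+1}). \tag{7}$$

**Case 1: $N\tilde\lambda\le W/2048$.** Then $s=0$ in every state. By (7), the drift is at most $ab(2N\tilde\lambda-\beta WQ/8)$, which gives the second bound of the lemma.

**Case 2: $N\tilde\lambda>W/2048$.** Then $s\ge1$ in every state. We have $v(y)\ge F(N)(1-y/N)\ge(W/2)(1-y/N)$, so (H2) gives $u(y)\le4v(y)e^{-\beta y}$. Thus
$$2\omega_ku(Y_k)\le\omega_{k+1}v(Y_k)/16 .$$
Each positive term of $\Sigma_1$, except the last, is therefore absorbed by the next negative term. Since $v(N)\ge\eta$,
$$\Sigma_1\le-\omega_1\eta/2+\omega_{s+1}W/16 .$$
After adding (7), the coefficient of $\omega_{s+1}W$ is at most $1/16+1/(8a)-1/4<0$. Hence
$$\Sigma_1+\Sigma_2\le-\frac{a\eta}2e^{\beta Q}+\frac W4a^{s+1}.$$

For $1\le k<s$ we have $Y_k>N/(16a)$. As $\beta N\ge10^5$, this gives $a^{s-1}\le e^{\beta Q/2}$. Consequently,
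$$\Sigma_1+\Sigma_2\le\frac a4\big(aWe^{\beta Q/2}-2\eta e^{\beta Q}\big)\le\frac a4\Big(\frac{a^2W^2}{4\eta}-\eta e^{\beta Q}\Big).$$
So $Ee^{\beta Q}\le(aW/\eta)^2$ in steady state, and Jensen's inequality gives the first bound. ∎

### B. Proof of Lemma 4

(a) We have $f(1)\le\min\{1,Kp\}\le2K/J_0$. Now add queues one at a time. If a maximum matching leaves $j$ servers free, the next queue enlarges it with probability at least
$$1-(1-p)^j\ge\frac{jp}{1+jp}\ge\frac j{J_0}.$$
Thus $K-f(y)\le K(1-1/J_0)^y$.

(b) For $y\le N/2$, this follows from (a). For larger $y$, use the convexity of $f(N)-f(y)$ between $\lfloor N/2\rfloor$ and $N$, together with $\lfloor N/2\rfloor\ge y/3$.

(c) The rank $r(S)$ is a function of independent rows. Deleting a row lowers it by $0$ or $1$, and at most $r(S)$ rows lower it. It is therefore self-bounding. Every self-bounding variable $Z$ satisfies $\ln Ee^{xZ}\le(e^x-1)EZ$ for all real $x$ [16, Theorem 6.12]. Take $x=-\beta$. ∎

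## Appendix IV: Proofs of Lemmas 5 and 6

Let $q_1,q_2,q_3$ be the probabilities that exactly one, exactly two, and at least three queues are connected. We have $d\le M^{-2}$, and for large $M$,
$$d(1-d)\le q_1\le f(N)\le d,\qquad d^2/5\le q_2\le d^2/2,\qquad q_3\le d^3/6,$$
$$p/2\le\lambda\le p,\qquad\varepsilon d/2\le\delta\le\varepsilon d=d^2/M .$$
A slot is a *solo slot* of queue $n$ if only $n$ is connected. Let $B_n(t)$ be its indicator.

### A. Proof of Lemma 5

Put $H=wpd$, so that $Hd=(\ln M)/1000+o(1)$ as $M\to\infty$. Call the process that the policy sees only $w$ slots ahead the *hidden* process.

Fix $n$ and $t$ with $EX_n(t)\le H/2$. The number of solo slots of $n$ in $(t,t+2w]$ that have no departure is at least
$$\sum_{\tau=t+1}^{t+2w}\big(B_n(\tau)-A_n(\tau)\big)-X_n(t). \tag{8}$$
The sum has mean at least $-2H$. Write its centered version as $E_1+E_2$, where $E_2$ is the contribution of the hidden process during $(t+w,t+2w]$. Then $E_2$ is independent of $(X_n(t),E_1)$.

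We have $\operatorname{Var}E_1\le4H/d$. By the Markov and Chebyshev inequalities, the event $\{X_n(t)\le H,\ E_1\ge-H\}$ has probability at least $1/4$ for large $M$.

Up to sign, $E_2$ is a centered $\mathrm{Bin}(w,q)$ variable with $q\in[p/2,p]$. The reverse Chernoff bound [17] states that each of the two tails at distance $xwq$ from the mean has probability at least $e^{-9x^2wq}$, provided that $x,q\le1/2$ and $x^2wq\ge3$. Taking $x=5H/(wq)\le10d$ gives
$$P(E_2\ge5H)\ge e^{-450Hd}\ge M^{-1/2}.$$
Thus (8) is at least $H$ with probability at least $1/(4\sqrt M)$.

Suppose that $L(\pi)<NH/4$. Over a long horizon, at least half of the pairs $(n,t)$ then satisfy $EX_n(t)\le H/2$. Each slot lies in at most $2w$ windows. So the long-run rate of slots with a link but no departure is at least
$$\frac N2\cdot\frac H{4\sqrt M}\cdot\frac1{2w}=\frac{d^2}{16\sqrt M}.$$
For a policy of finite occupancy this rate equals $\delta\le d^2/M$. This is a contradiction when $M>256$. Hence $L(\pi)\ge NH/4\ge N\ln M/(4000d)$. ∎

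### B. Proof of Lemma 6

We need one estimate. Let $\xi_1,\xi_2,\dots$ be independent and centered, with $|\xi_i|\le2$ and variances at most $\nu$, and let $\kappa>0$. For $\theta=\min\{\kappa/\nu,1/2\}$ we have $Ee^{\theta\xi_i}\le1+\theta^2\nu\le e^{\theta\kappa}$. The maximal inequality for supermartingales then gives
$$\Big\|\sup_{j\ge0}(\xi_1+\dots+\xi_j-\kappa j)\Big\|_2\lesssim1+\nu/\kappa. \tag{9}$$

**Step 1: The policy.** Extend the inputs to all integer times, using the policy's own randomization for $t\le0$. Put $h=q_2/N$, which lies in $[pd/5,pd/2]$, and
$$\xi_n(t)=A_n(t)-B_n(t)-(\lambda-q_1/N).$$
Let $\Xi_n$ be the two-sided random walk with increments $\xi_n$. Define its Lipschitz minorant $y_n$, the gap $x_n$, and the normalized slope $z_n$ by
$$y_n(t)=\min_{j\in\mathbb Z}\Big(\Xi_n(j)+\frac h2|t-j|\Big),\qquad x_n=\Xi_n-y_n\ge0,\qquad z_n(t)=\frac{y_n(t)-y_n(t-1)}h .$$
Then $|z_n|\le1/2$.

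The policy offers each solo slot to its queue. When exactly two queues $m$ and $n$ are connected, it offers the slot to $m$ with probability $(1+z_m(t)-z_n(t))/2$, and otherwise to $n$. It ignores all other slots.

Let $x_n^-(t)$ and $x_n^+(t)$ be the maxima of $\Xi_n(t)-\Xi_n(j)-h|t-j|/2$ over $j\le t$ and over $j\ge t$. Then $x_n=\max\{x_n^-,x_n^+\}$. Since $\operatorname{Var}\xi_n\le2p$, (9) gives
$$\|x_n^\pm(t)\|_2\lesssim1/d. \tag{10}$$

**Step 2: A pathwise bound.** Fix a queue $m$, and let a bar denote the average over $n\ne m$. Let $I(t)$ indicate that a two-queue slot is offered to $m$, and put $B=\sum_nB_n$.

Condition on all arrivals and all solo indicators, which determine every $z_n$. The $I(t)$ are then independent, with means
$$P(t)=\frac{1-B(t)}{1-q_1}\,h\,\big(1+z_m(t)-\bar z(t)\big).$$
In particular, $h(1+z_m-\bar z)-2hB\le P\le4h$.

Write $\Delta$ for a one-slot increment. We have $\lambda-q_1/N=h-(\delta-q_3)/N$ and $hz_n=\xi_n-\Delta x_n$. Put $\kappa=\varepsilon p/8$. Since $d^2\le\varepsilon/M$, we have $\delta-q_3-2q_1q_2\ge3N\kappa$ for large $M$. Therefore, in each slot,
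$$A_m-B_m-I\le\Delta x_m-\Delta\bar x+\zeta+(P-I)-3\kappa,\qquad\text{where }\zeta=\bar\xi+2h(B-q_1).$$

Sum this inequality from the last slot in which an offer found queue $m$ empty, or from time $0$ if there is none. Using $x_n\ge0$, we obtain
$$\begin{aligned}X_m(t)\le1+x_m(t)&+\sup_{\tau\le t}\sum_{i=\tau+1}^t(\zeta(i)-\kappa)+\sup_{\tau\le t}\sum_{i=\tau+1}^t(P(i)-I(i)-\kappa)\\&+\sup_{\tau\le t}\big(\bar x(\tau)-\kappa(t-\tau)\big).\end{aligned} \tag{11}$$

**Step 3: Expectations.** The $\zeta(i)$ are i.i.d. and centered, with variance $\lesssim p/N$. By (9), the first supremum has mean $\lesssim1+1/(N\varepsilon)\lesssim1/d$, because $M\le N$. Applying (9) conditionally, the second has mean $\lesssim1+h/\kappa\lesssim M\le1/d$.

For the third supremum, divide the past into blocks $i=0,1,\dots$ of $T=\lceil1/(pd^2)\rceil$ slots, counting backward from $t$. Let $O^\pm_{n,i}$ be the maximum of $x_n^\pm$ on block $i$. This is at most the value of $x_n^\pm$ at one end of the block, plus twice the largest displacement of $\Xi_n$ from that end within the block. By (10) and Doob's inequality, $\|O^\pm_{n,i}\|_2\lesssim1/d$.

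In each slot at most one $B_n$ equals $1$, so these indicators are negatively associated. Independent unions of negatively associated families are negatively associated. In such a family, functions of disjoint subfamilies that are monotone in the same direction have non-positive covariance [18].

We apply this to the family $\{A_n(\tau),-B_n(\tau)\}$. The variable $O^-_{n,i}$ is non-decreasing in the members with index $n$, and $O^+_{n,i}$ is non-increasing in them. Hence $\bar O_i=\bar O^-_i+\bar O^+_i$ has mean $\lesssim1/d$ and variance $\lesssim1/(Nd^2)$.

The centered variables $Z_i=\bar O_i-E\bar O_i$ are identically distributed, and $\kappa T\ge1/(8Md)$. The mean of the third supremum is therefore at most
$$E\bar O_0+\sum_{i\ge0}E(Z_i-i\kappa T)^+\le E\bar O_0+EZ_0^++\frac{EZ_0^2}{2\kappa T}\lesssim\frac1d+\frac M{Nd}\lesssim\frac1d .$$
By (10) and (11), $EX_m(t)\lesssim1/d$ for all $m$ and $t$. ∎

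## Appendix V: Proof of Theorem 3

### A. The Example

Let $\alpha=N^{-1/2}$. In each slot, with probability $\alpha$ only one uniformly chosen queue is connected. Otherwise the slot is *full*, meaning that all queues are connected. Take $N\lambda=1-\alpha/2$.

A causal policy has at most $1-\alpha+\alpha EQ(t-1)/N$ expected departures in slot $t$. If its occupancy is finite, it serves $1-\alpha/2$ packets per slot on average. Hence $L(\pi)\ge N/2$.

For the clairvoyant policy, divide time into blocks of $3N$ slots. If a queue has an arrival in block $i$ and a solo slot in block $i+1$, reserve the first such packet for the first such slot. Serve unreserved packets in full slots whenever possible.

The numbers $H_i$ of packets reserved in block $i$ are i.i.d. For large $N$,
$$EH_i=N\big(1-(1-\lambda)^{3N}\big)\big(1-(1-\alpha/N)^{3N}\big)\ge\tfrac34\cdot3\alpha N .$$
Also, $H_i$ is at most the number of solo slots in block $i+1$. Thus $EH_i^2\lesssim N$, and the mean number of reserved packets present is at most $6\alpha N$.

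The unreserved packets form a single queue. Its length at time $t$ is at most $1$ plus the sum of two suprema, each taken over intervals ending at $t$:

1. the supremum of the sum of $A(\tau)-\mathbf 1\{\tau\text{ full}\}-5\alpha/8$ over the interval;
2. the supremum of $5\alpha/8$ times the length of the interval, minus the number of packets reserved in it.

By Kingman's inequality [19], a random walk with step mean at most $-\kappa<0$ and step variance $\nu$ has expected supremum at most $\nu/(2\kappa)$. The first walk has $\kappa=\alpha/8$ and $\nu\le2$. In the second, at most two incomplete blocks contribute $O(\alpha N)$, and the complete blocks form a walk with $\kappa=3\alpha N/8$ and $\nu\lesssim N$. Both suprema have mean $O(\sqrt N)$, so $L^*\lesssim\sqrt N$.

### B. The Upper Bound

Let $m=\lceil10^4(1+L^*)^2\rceil$ and $\beta=1/(32m)$.

**Case 1: $\beta N<10^5$.** Then $\sqrt N\lesssim1+L^*$. If $L^*\ge1/2$, Lemma 2 gives the result. If $L^*<1/2$, then $N$ is bounded, and Lemma 1(a) gives $\delta\ge f(1)/2$. In that case (1) gives $L\le2NL^*\lesssim L^*$.

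**Case 2: $\beta N\ge10^5$.** Then $m\le N/4$ and $N\lambda\le L^*\le\sqrt m/100$. Let $R_m$ be the rank of a fixed set of $m$ queues, and put $\delta_m=f(m)-N\lambda$. We claim that
$$\delta_m\ge\frac{ER_m^2+N\lambda}{8m}. \tag{12}$$

If $f(m)\ge2N\lambda$, the claim follows from $ER_m^2\le mf(m)$. Otherwise take a window of $T=\lfloor m/(2N\lambda)\rfloor$ slots. Its number of arrivals $\hat A$ has mean in $[m/4,m/2]$ and variance in $[m/8,m/2]$.

Choose a set of $m$ queues as a function of the arrivals, so that it contains every queue with an arrival in the window whenever $\hat A\le m$. The sum $\hat R$ of its ranks over the window is independent of $\hat A$. It has variance $\nu=T\operatorname{Var}R_m\le Tmf(m)\le m^2$.

When $\hat A\le m$, at least $(\hat A-\hat R)^+$ packets remain at the end of the window under any policy. Moreover, $E[\hat A;\hat A>m]\le4\operatorname{Var}\hat A/m\le2$. By Jensen's inequality and (5),
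$$L^*+2\ge E(\hat A-\hat R)^+\ge\max\Big\{\frac{\sqrt m}{12},\frac\nu{4m}\Big\}-T\delta_m^+ .$$
The choice of $m$ gives $T\delta_m\ge\sqrt m/48+\nu/(8m)$, and so
$$\delta_m\ge\frac{N\lambda}{24\sqrt m}+\frac{\operatorname{Var}R_m}{8m}.$$
Since $f(m)^2\le4(N\lambda)^2\le N\lambda\sqrt m/25$, this proves (12).

Now let $R_y$ be the rank of a fixed set of $y$ queues, and define
$$F(y)=\frac{1-Ee^{-\beta R_{\min\{y,m\}}}}{b},\qquad W=F(m),\qquad\eta=\delta_m/2 .$$
Condition (H1) holds because $1-x\le e^{-x}$. For $y\le m$,
$$f(y)\ge F(y)\ge f(y)-\beta ER_y^2/2\ge f(y)/2\ge Wy/(2m).$$
Together with $F(y)=W$ for $y\ge m$ and $m\le N/4$, this gives (H2). Finally, $\beta W\le1/32$, and (12) gives
$$W-N\tilde\lambda\ge\delta_m-2\beta(ER_m^2+N\lambda)\ge\eta .$$
So (H3) holds as well.

By (12), $W/\eta\le2(1+8m)$. In either of its cases, Lemma 3 therefore yields
$$L\lesssim m\ln m\lesssim\sqrt N\,(1+L^*)\ln N .$$
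This proves the bound if $L^*\ge1/4096$.

If $L^*<1/4096$, then $m$ is bounded. Since $W\ge F(1)=f(1)$, Lemma 1(a) gives $N\tilde\lambda\le2L^*W\le W/2048$. The second bound of Lemma 3 then gives $L\le32L^*/\beta\lesssim L^*$. ∎
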